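\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ep}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Binom}}

\title{A Short Proof of the PAC Guarantee\\ for Prediction Sets Under Label Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Si, Park, Lee, Dobriban and Bastani obtain PAC prediction sets under label shift by combining interval Gaussian elimination with rejection sampling. We give a short proof of their main theorem, consisting of one induction on the number of labels and one binomial tail bound. Its only outside ingredient is the coverage of the Clopper--Pearson interval. The theorem involves a normalizing constant $b$ for rejection sampling. Our proof covers every fixed upper bound $b$ on the importance weights, as the original argument does, and also a normalization that needs no known bound. The original pseudocode instead estimates $b$ from the calibration data. We show that the stated guarantee is false in general for that choice, and that it holds after a logarithmic correction.
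\end{abstract}

\section{Introduction}

A classifier can report its uncertainty by returning several plausible labels. Such a prediction set is \emph{probably approximately correct} (PAC) if, for all but a $\delta$ fraction of calibration samples, it misses the true label with probability at most $\ep$. Calibration becomes harder when class frequencies change at deployment and only unlabeled data from the new population are available.

\citet{si2024} address this problem with an algorithm called PS-W. It encloses the importance weights in a box by interval Gaussian elimination, and then calibrates against the least favorable weights in the box. The proof of their guarantee (their Theorem~3.2) has two parts. The first runs exact Gaussian elimination on the unknown system beside the interval version, and compares the intermediate quantities in two inductions, one for each phase. The second invokes Theorem~4 of \citet{park2022}, which ends a chain of results on i.i.d.\ calibration, rejection sampling, uncertain weights and monotonicity.

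\textbf{Contributions.}
We shorten both parts. First, we read interval elimination as substitution in a system of linear \emph{inequalities}. One pair of bounds then justifies both phases, so a single induction suffices and exact elimination never appears (Lemma~\ref{lem:elim}). Neither invertibility of the confusion matrix nor the sign condition on the right-hand sides is used. Second, we replace the chain of calibration results by a direct computation with one binomial count. The whole proof is in Sections~\ref{sec:cp}--\ref{sec:overall}.

The statement needs one qualification. Rejection sampling divides the weights by an upper bound $b$. The theorem of \citet{park2022} takes $b$ as given, whereas the pseudocode of \citet{si2024} computes it from the sample being calibrated. Theorem~\ref{thm:main} gives the full guarantee, with the original intervals and confidence levels, when $b$ is given or when each candidate weight vector is divided by its own maximum. For the pseudocode's choice, no proof can give the bound $\delta$ in general: Proposition~\ref{prop:plugin} supplies a counterexample and a corrected bound. That proposition plays no role in the main proof.

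\textbf{Example.}
With two labels, the first row of the interval system traps the weight $w_1$ between two affine functions of $w_2$. Inserting these functions in the second row bounds $w_2$, which is elimination. Evaluating the same functions at the bounds for $w_2$ bounds $w_1$, which is back substitution.

\textbf{Related work.}
The closest later work is that of \citet[Section~3.2]{li2026}, who use the inequalities \eqref{eq:ineq} below as a confidence region for the weights. They identify this region with the nonnegative solutions of all systems lying within the intervals, a case of the theorem of \citet{oettli1964}, and state as a corollary that it lies in the elimination box. The inclusion in Lemma~\ref{lem:elim} is therefore known; our contribution to it is a direct proof that needs no such identification. The probabilistic ideas we use are classical, and are credited in Appendix~\ref{app:related}.

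\section{Problem Formulation}

\subsection{Background on Label Shift}

Let $P$ (source) and $Q$ (target) be distributions on $\mathcal X\times[K]$, with label probabilities $p(y)$ and $q(y)$. The data are two independent samples, $S_m=((x_i,y_i))_{i\le m}\sim P^m$ and $T_n^X\sim Q_X^n$.

\begin{assumption}\label{a1}
The conditional law of $X$ given $Y$ is the same under $P$ and $Q$.
\end{assumption}
\begin{assumption}\label{a2}
If $p(y)=0$, then $q(y)=0$.
\end{assumption}

Put $w_y^*=q(y)/p(y)$, with $0/0=0$. Under these assumptions, every event $A$ satisfies
\begin{equation}\label{eq:change}
Q(A)=\EE_P[w_Y^*\mathbf 1_A].
\end{equation}
Fix a score $f:\mathcal X\times[K]\to\mathbb R$ and its classifier $g(x)=\arg\max_y f(x,y)$. Let $(\mathbf C_P)_{ij}=P(g(X)=i,Y=j)$ and $q_i^*=Q(g(X)=i)$. Taking $A=\{g(X)=i\}$ gives the identity $\mathbf C_Pw^*=q^*$ of \citet{lipton2018}.

\subsection{PAC Prediction Sets Under Label Shift}

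A threshold $\tau$ defines the set $C_\tau(x)=\{y:f(x,y)\ge\tau\}$, whose target error is $Q(f<\tau)$. A threshold \emph{fails} if this error exceeds $\ep$. Given $\ep,\delta\in(0,1)$, we want a threshold that fails with probability at most $\delta$. Throughout, we use the confidence level of PS-W,
\[
\alpha=\frac{\delta}{K(K+1)+1}.
\]
Let $F(\cdot\,;N,\ep)$ be the distribution function of $\Bin(N,\ep)$, and let $k(N)\ge-1$ be the largest integer with $F(k(N);N,\ep)\le\alpha$. For a labeled sample $T$ of size $N$, the usual calibration rule \citep{vovk2012,park2020} takes the largest threshold that makes at most $k(N)$ errors on $T$. Explicitly,
\begin{equation}\label{eq:order}
\hat\tau(T)=\text{the $(k(N)+1)$-th smallest score in $T$},
\end{equation}
with $\hat\tau(T)=-\infty$ if $k(N)=-1$.

\section{Algorithm}

We recall the three stages of PS-W and prove what is needed about each.\footnote{We correct two evident misprints in the arXiv text of \citet{si2024}. The interval update of $q_i$ must subtract a multiple of the pivot row's entry, as their exact update does. A point must be accepted when $V_i\le w_{y_i}/b$, as in \citet{park2022}.} Inequalities between vectors or matrices are entrywise.

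\subsection{Elementwise Confidence Intervals}\label{sec:cp}

Each of the $K(K+1)$ entries of $\mathbf C_P$ and $q^*$ is the success probability of an observed binomial count. The algorithm computes its Clopper--Pearson (CP) interval, which contains that probability except with probability at most $\alpha$ \citep{clopper1934}. Collect the endpoints in $\ul c,\ol c,\ul q,\ol q$, and let $\Omega$ be the event that all the intervals cover. Then $\PP(\Omega^c)\le K(K+1)\alpha$. Since $\mathbf C_Pw^*=q^*$ and $w^*\ge0$, on $\Omega$ the vector $w=w^*$ satisfies
\begin{equation}\label{eq:ineq}
w\ge0,\qquad \ul c\,w\le\ol q,\qquad \ol c\,w\ge\ul q.
\end{equation}

\subsection{Gaussian Elimination with Intervals}

We write the elimination routine recursively, without changing its arithmetic. It aborts unless $\ul c\ge0$ and $\ul c_{11}>0$. For $i,j>1$, it computes
\begin{align*}
\ul\ell_i&=\ul c_{i1}/\ol c_{11}, &
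\ul c'_{ij}&=\ul c_{ij}-\ol\ell_i\,\ol c_{1j}, &
\ul q'_i&=\ul q_i-\ol\ell_i\,\ol q_1,\\
\ol\ell_i&=\ol c_{i1}/\ul c_{11}, &
\ol c'_{ij}&=\ol c_{ij}-\ul\ell_i\,\ul c_{1j}, &
\ol q'_i&=\ol q_i-\ul\ell_i\,\ul q_1.
\end{align*}
If $K>1$, it calls itself on the primed system to obtain $[\ul w_j,\ol w_j]$ for $j>1$. It then sets
\begin{equation}\label{eq:back}
\ul w_1=\frac{\ul q_1-\sum_{j>1}\ol c_{1j}\ol w_j}{\ol c_{11}},
\qquad
\ol w_1=\frac{\ol q_1-\sum_{j>1}\ul c_{1j}\ul w_j}{\ul c_{11}},
\end{equation}
and returns $W=\prod_j[\ul w_j,\ol w_j]$.

\begin{lemma}[Enclosure of the Weights]\label{lem:elim}
If $\ul c\le\ol c$ and the routine does not abort, then every solution $w$ of \eqref{eq:ineq} lies in $W$.
\end{lemma}

\begin{proof}
We induct on $K$. The first row of \eqref{eq:ineq} says
\begin{equation}\label{eq:trap}
\frac{\ul q_1-\sum_{j>1}\ol c_{1j}w_j}{\ol c_{11}}
\;\le\; w_1\;\le\;
\frac{\ol q_1-\sum_{j>1}\ul c_{1j}w_j}{\ul c_{11}},
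\end{equation}
which settles $K=1$. For $i>1$, substitute the lower bound into row $i$ of $\ul cw\le\ol q$ and the upper bound into row $i$ of $\ol cw\ge\ul q$. The coefficients of $w_1$ are nonnegative, so
\[
\sum_{j>1}(\ul c_{ij}-\ul\ell_i\,\ol c_{1j})\,w_j\le\ol q'_i,
\qquad
\sum_{j>1}(\ol c_{ij}-\ol\ell_i\,\ul c_{1j})\,w_j\ge\ul q'_i.
\]
Both coefficients of $w_j$ lie in $[\ul c'_{ij},\ol c'_{ij}]$, because $0\le\ul\ell_i\le\ol\ell_i$ and $0\le\ul c\le\ol c$. Hence $\ul c'\le\ol c'$ and, since $w\ge0$, the vector $(w_j)_{j>1}$ satisfies \eqref{eq:ineq} for the primed system. By induction, $\ul w_j\le w_j\le\ol w_j$ for $j>1$. Inserting these bounds in \eqref{eq:trap} gives $\ul w_1\le w_1\le\ol w_1$.
\end{proof}

\subsection{Overall Algorithm}\label{sec:overall}

The last stage draws $V_1,\dots,V_m$ i.i.d.\ uniform on $[0,1]$, independently of the data, and returns
\begin{equation}\label{eq:output}
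\hat\tau=\hat\tau(S_m,V,W,b)=\min_{w\in W}\hat\tau\big(T(w,b)\big),
\qquad
T(w,b)=\big((x_i,y_i):bV_i\le w_{y_i}\big).
\end{equation}
The sign conditions assumed by \citet{si2024} depend on the data, and imply that the routine does not abort. If it aborts or $W$ is empty, we set $\hat\tau=-\infty$, which never fails. The theorem below therefore bounds by $\delta$ the probability that their conditions hold and the returned threshold fails.

\begin{theorem}[PAC Guarantee under Label Shift]\label{thm:main}
Let $\ep,\delta\in(0,1)$, and suppose Assumptions~\ref{a1} and~\ref{a2} hold. In \eqref{eq:output}, either let $b$ be a constant with $b\ge\max_yw^*_y$, or use $b=\max_yw_y$ for each candidate $w$. Then
\[
\PP_{S_m,T_n^X,V}\Big[\PP_{(X,Y)\sim Q}\big[Y\in C_{\hat\tau}(X)\big]\ge1-\ep\Big]\ge1-\delta.
\]
\end{theorem}

\begin{proof}
Let $\tau^*$ be an $\ep$-quantile of the target score, so that
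\[
Q(f<\tau^*)\le\ep\le\theta:=Q(f\le\tau^*).
\]
Call a point \emph{low} if its score is at most $\tau^*$. Under either option, the value of $b$ used at $w=w^*$ is nonrandom and at least $\max_yw_y^*$. Let $T(w^*,b)$ have $N$ points, $L$ of them low.

Suppose $\Omega$ holds and $\hat\tau$ fails. Then $\hat\tau>\tau^*$, and $w^*\in W$ by Lemma~\ref{lem:elim}. So $\hat\tau(T(w^*,b))>\tau^*$, which by \eqref{eq:order} means $L\le k(N)$.

By \eqref{eq:change}, each source point, independently of the others, is accepted with probability $1/b$, and is both accepted and low with probability $\theta/b$. Thus $L\sim\Bin(N,\theta)$ given $N$. Since $\theta\ge\ep$,
\begin{equation}\label{eq:tail}
\PP[L\le k(N)\mid N]=F(k(N);N,\theta)\le F(k(N);N,\ep)\le\alpha.
\end{equation}
The probability of failure is therefore at most $\PP(\Omega^c)+\alpha\le\delta$.
\end{proof}

The proof uses only that $\hat\tau\le\hat\tau(T(w^*,b))$ on $\Omega$. It therefore also covers the greedy implementation of \citet{park2022}, which takes the worst case over a separate weight for each point, and any other region containing the solutions of \eqref{eq:ineq}, such as those of \citet{li2026}.

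\subsection{Estimating the Normalizing Constant}

Algorithm~1 of \citet{si2024} sets $b=\max_y\ol w_y$. This bounds $w^*$ on $\Omega$, but it depends on $S_m$, so the points of $T(w^*,b)$ need not be i.i.d.\ from $Q$. The original proof does not account for this dependence, and the dependence can change the conclusion.

\begin{proposition}[Plug-in Normalization]\label{prop:plugin}
Use $b=\max_y\ol w_y$ in \eqref{eq:output}.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a1} and~\ref{a2}, the failure probability is at most $\delta+\alpha\ln(1/\alpha)$.
\item[(b)] There is a constant $\kappa>0$ such that, for every sufficiently small $\delta$, some choice of $P,Q,f,\ep,m,n$ with $K=2$ has failure probability at least $\kappa\,\delta\,(\ln(1/\delta))^{1/4}>\delta$. In this example Assumptions~\ref{a1} and~\ref{a2} hold, $\mathbf C_P$ is invertible, and all the sign conditions of \citet{si2024} hold with probability as close to one as desired.
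\end{enumerate}
\end{proposition}

Appendix~\ref{app:plugin} contains the proof. The example in (b) is extreme, with tiny $\delta$ and $\ep$ near one. At ordinary parameters, (a) limits the damage: for $K=10$ and $\delta=5\times10^{-4}$, the bound is below $1.12\,\delta$.

\section{Conclusion}

The guarantee of PS-W follows from a substitution in linear inequalities and a binomial count at one fixed quantile. The argument needs the normalizing constant used at the true weights to be nonrandom. Dividing each candidate by its own maximum achieves this with no extra assumption and no change in confidence levels. The exact worst-case loss of the plug-in constant, between the two bounds of Proposition~\ref{prop:plugin}, remains open.

\appendix

\section{Additional Related Work}\label{app:related}

\textbf{Calibration.}
Comparing an order statistic with a population quantile goes back to tolerance limits \citep{wilks1941}. Reductions to one fixed threshold appear in \citet{vovk2012} and \citet{bates2021}, and under covariate shift in \citet{pournaderi2026}. Rejection sampling is due to \citet{vonneumann1951}, and its use for PAC sets to \citet{park2022}. Taking the worst case over a confidence set, and then analyzing only the true parameter, is the device of \citet{berger1994}.

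\textbf{Interval linear systems.}
The substitution in Lemma~\ref{lem:elim} is a partial Fourier--Motzkin elimination step. \citet{alefeld1997} apply Fourier--Motzkin elimination to describe solution sets of structured interval systems. \citet{li2026} bound the weights by linear programming over \eqref{eq:ineq}. They defer their proofs and their PAC results to appendices; our comparison is with their main text.

\section{Proof of Proposition~\ref{prop:plugin}}\label{app:plugin}

\subsection{The Upper Bound}

Keep $\theta$ and the term ``low'' from the proof of Theorem~\ref{thm:main}. Say that a sample of $N$ points, $L$ of them low, \emph{passes} if $L\le k(N)$. Put $b_0=\max_yw_y^*$. Let $t=b_0/b$ if the routine does not abort and $b\ge b_0$, and let $t=1$ otherwise. Then $t\in(0,1]$ is a function of the data. As before, failure on $\Omega$ implies $w^*\in W$, hence $b\ge b_0$, and implies that $T(w^*,b_0/t)$ passes.

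Let $h_t(N,l)$ be the probability of passing when we start from $N$ points, $l$ of them low, and retain each independently with probability $t$. It is nonincreasing in $l$. Fix $t$ and $N$. If the original points are low independently with probability $\theta$, then so are the retained points. By \eqref{eq:tail}, the average of $h_t(N,\cdot)$ under $\Bin(N,\theta)$ is thus at most $\alpha$. Monotonicity now gives
\begin{equation}\label{eq:thin}
h_t(N,l)\,F(l;N,\theta)\le\alpha\qquad\text{for all }t,N,l.
\end{equation}

Let $T(w^*,b_0)$ have index set $I$, size $N_0$, and $L_0$ low points. Given the data and $I$, the variables $V_i$, $i\in I$, are independent and uniform on $[0,w^*_{y_i}/b_0]$. So $T(w^*,b_0/t)$ retains each of these points independently with probability $t$, and passes with conditional probability $h_t(N_0,L_0)$. Since $L_0\sim\Bin(N_0,\theta)$ given $N_0$, the variable $U=F(L_0;N_0,\theta)$ satisfies $\PP[U\le u]\le u$ for $u\in[0,1]$. By \eqref{eq:thin},
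\[
\EE\,h_t(N_0,L_0)\le\EE\min\{1,\alpha/U\}\le\int_0^1\min\{1,\alpha/u\}\,du=\alpha+\alpha\ln(1/\alpha).
\]
Adding $\PP(\Omega^c)$ proves (a). \qed

The same computation shows that the plug-in rule attains the bound $\delta$ if $k(N)$ is defined at a level $\alpha'\in(0,1)$ with $\alpha'(1+\ln(1/\alpha'))\le\alpha$.

\subsection{The Counterexample}

The idea is to make one label so rare that $b$ responds to the same fluctuation that drives calibration. The algorithm then retains more points exactly when the sample is misleading.

Here $K=2$ and $\alpha=\delta/7$. Let $\phi$ and $\ol\Phi$ be the standard normal density and upper tail, and define $z,z'$ by $\ol\Phi(z)=\alpha$ and $\ol\Phi(z')=\alpha/2$. As $\alpha\to0$, we have $z\sim z'\sim\sqrt{2\ln(1/\alpha)}$. Put
\[
\beta(u)=6-4\sqrt2\,u,\qquad \gamma=\frac{z}{4\sqrt2},\qquad v=\beta(z'/z),\qquad
J=\{u:|u-2^{-1/2}|\le z^{-1/2}\}.
\]
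Take $\delta$ small enough that $v>0$ and $3/2\le\beta\le5/2$ on $J$. Until the last step, $\delta$ is fixed and an integer $s$ tends to infinity.

\textbf{The instance.}
Let $m=s^4$, $n=s^8$ and $1-\ep=s^{-2}+s^{-4}$. The source has three kinds of points, with covariates in three disjoint intervals:
\[
\begin{array}{c|c|c|c|c}
\text{probability}&y&(f(x,1),f(x,2))&g(x)&f(x,y)\\\hline
\gamma s^{-3}&1&(1,0)&1&1\\
s^{-2}&2&(3,2)&1&2\\
1-\gamma s^{-3}-s^{-2}&2&(0,1)&2&1
\end{array}
\]
Thus $\mathbf C_P$ is upper triangular and invertible. Define $Q$ by the label shift with $w_1^*=v$. Normalization forces $w_2^*=1+O(s^{-3})$. The threshold $2$ has target coverage $s^{-2}+O(s^{-5})<1-\ep$, so it fails for large $s$.

\textbf{The value of $b$.}
We use two standard facts about CP intervals with tail probabilities $\alpha/2$. By Chebyshev's inequality, the endpoints from $M$ trials are within $O_\PP(M^{-1/2})$ of the true parameter. By the normal approximation to the binomial, a count $G$ with $G\to\infty$ and $G/M\to0$ gives endpoints $(G\pm(z'+o(1))\sqrt G)/M$.

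Let $G=s^2+sZ_s$ be the number of source points with score $2$, so that $Z_s$ converges in law to $\mathcal N(0,1)$. The two facts give
\begin{align*}
\ul c_{11},\ol c_{11}&=(\gamma+o_\PP(1))s^{-3}, &
\ul c_{12},\ol c_{12}&=s^{-2}+(Z_s\mp z'+o_\PP(1))s^{-3},\\
\ul c_{22},\ol c_{22},\ul q_2,\ol q_2&=1+O_\PP(s^{-2}), &
\ul q_1,\ol q_1&=s^{-2}+v\gamma s^{-3}+O_\PP(s^{-4}).
\end{align*}
The remaining cell is empty, so $\ul c_{21}=0$ and $\ol c_{21}=1-(\alpha/2)^{1/m}=O(s^{-4})$. Hence $\ul\ell_2=0$ and $\ol\ell_2=O_\PP(s^{-1})$, and elimination changes the bounds on $c_{22}$ and $q_2$ by $O_\PP(s^{-3})$. With probability tending to one, every lower bound before and after elimination is positive, except for the zero in position $(2,1)$. This verifies the sign conditions. Moreover $\ul w_2,\ol w_2=1+O_\PP(s^{-2})$, and \eqref{eq:back} gives
\[
\ul w_1=v-\frac{z'+Z_s}{\gamma}+o_\PP(1),\qquad
\ol w_1=v+\frac{z'-Z_s}{\gamma}+o_\PP(1)=\beta(Z_s/z)+o_\PP(1).
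\]
In particular, $W$ is nonempty with probability tending to one. From now on we work on the event $Z_s/z\in J$, where $b=\beta(Z_s/z)+o_\PP(1)$.

\textbf{The output.}
By \eqref{eq:order}, a sample of $N$ points, $G'$ of them with score $2$, has threshold $2$ exactly when
\begin{equation}\label{eq:pass}
\PP[\Bin(N,1-\ep)\ge G']\le\alpha,
\end{equation}
with $N$ and $G'$ held fixed in this probability. The left side is nondecreasing in $N$ and nonincreasing in $G'$. For every $w\in W$, the sample $T(w,b)$ has $N\le N^+$ and $G'\ge G^-$, where
\[
N^+=\#\{i:y_i=1\}+\#\{i:bV_i\le\ol w_2\},\qquad
G^-=\#\{i:f(x_i,y_i)=2,\ bV_i\le\ul w_2\}.
\]
So the algorithm returns $2$, and fails, whenever $(N^+,G^-)$ satisfies \eqref{eq:pass}.

We have $N^+=s^4/b+O_\PP(s^2)$, and hence $(1-\ep)N^+=s^2/b+O_\PP(1)$. By the normal approximation, \eqref{eq:pass} for this pair takes the form
\[
G^-\ge s^2/b+sz/\sqrt b+o_\PP(s).
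\]
Given the data, $G^-\sim\Bin(G,\ul w_2/b)$. The central limit theorem, applied conditionally on the data, gives
\[
G^-=s^2/b+(s/b)\big(Z_s+\sqrt{b-1}\,Z'_s\big)+o_\PP(s),
\]
where $Z'_s$ is asymptotically standard normal and independent of $Z_s$. The condition for failure thus becomes $Z_s+\sqrt{b-1}\,Z_s'\ge z\sqrt b+o_\PP(1)$. Writing $u=Z_s/z$, we obtain
\begin{equation}\label{eq:limit}
\liminf_{s\to\infty}\PP[\hat\tau\text{ fails}]\ge\int_Jz\,\phi(zu)\,\ol\Phi(zH(u))\,du,
\qquad
H(u)=\frac{\sqrt{\beta(u)}-u}{\sqrt{\beta(u)-1}}.
\end{equation}

\textbf{The integral.}
Now let $\delta\to0$, so that $z\to\infty$. Expanding the squares shows that
\[
u^2+H(u)^2=1+\frac{\big(u\sqrt{\beta(u)}-1\big)^2}{\beta(u)-1}.
\]
The function $u^2\beta(u)$ has value $1$ and derivative $0$ at $u=2^{-1/2}$. Therefore $u\sqrt{\beta(u)}-1=O(1/z)$ on $J$, and $z^2(u^2+H(u)^2)=z^2+O(1)$ there. Also $H\to2^{-1/2}$ uniformly on $J$. Since $\ol\Phi(x)\sim\phi(x)/x$ as $x\to\infty$, the integrand in \eqref{eq:limit} is within constant factors of $e^{-z^2/2}$, and hence of $z\alpha$. The interval $J$ has length $2z^{-1/2}$, so the integral is of order $\sqrt z\,\alpha$, that is, of order $\delta(\ln(1/\delta))^{1/4}$. For each sufficiently small $\delta$, taking $s$ large proves (b). \qed

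\end{document}
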